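# Characterizing the Power Spectral Densities That a Data Order Can Give to Stochastic Gradient Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary variance of a stochastic gradient algorithm near a minimizer is an integral against the power spectral density of its noise. This density is known for sampling with replacement, random reshuffling and shuffle-once. We ask which densities arise when the permutations may be chosen after seeing the data. For $n$ Gaussian gradients in dimension $d$, with $1\ll d\ll n\le e^{O(d)}$, one inequality gives the answer. At frequency resolution $\log(n/d)/d$, a normalized density is attainable if and only if its geometric mean is at least $(d/n)^{2/d}$. We deduce sharp values for the smallest and largest stationary variance of SGD, SGD with momentum and Nesterov's method, whenever their relaxation time is $O(d/\log(n/d))$. For SGD on an isotropic problem both values have closed forms, and their geometric mean is the variance with replacement.

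## 1 Introduction

Our starting point is the minimization of an average of $n$ functions,
$$x^\star=\operatorname*{argmin}_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x).$$
*Stochastic gradient descent with momentum* (SGDM) iterates $x_{t+1}=x_t+\alpha(x_t-x_{t-1})-\gamma\nabla f_{i_t}(x_t)$. The case $\alpha=0$ is SGD. Evaluating the gradient at $x_t+\alpha(x_t-x_{t-1})$ gives the *stochastic Nesterov accelerated gradient* method (SNAG). The indices $i_t$ are commonly drawn with replacement, from a new random permutation in each epoch (*random reshuffling*, RR), or from one repeated random permutation (*shuffle-once*, SO).

Domingo-Enrich (2022) compared these schemes under the *zero-th order noise model* $\nabla f_i(x)\approx A(x-x^\star)+y_i$, where $A$ is the Hessian at $x^\star$ and $y_i=\nabla f_i(x^\star)$. In this model the algorithm is a linear filter applied to the sequence $(y_{i_t})$. The scheme affects the stationary variance only through the power spectral density of that sequence, which he computed in all three cases. This suggests an inverse question: **which power spectral densities can be produced by choosing the order?**

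Data-dependent orders can speed up training (Mohtashami et al., 2022; Lu et al., 2022) or disrupt it (Shumailov et al., 2021). The guarantees of Mohtashami et al. and Lu et al. go through prefix sums of the gradients. Some order keeps all prefix sums within $O(\sqrt{d+\log n}\,\max_i\|y_i\|)$ (Banaszczyk, 2012). Dutta et al. (2026) nearly match this constructively, and a recent preprint removes the logarithm (OpenAI, 2026). Rajput et al. (2022) and Cha et al. (2023) prove lower bounds for all orders on specially constructed functions. These results give orders of magnitude, and they do not describe the spectrum.

**Our approach.** We keep the zero-th order model and take the gradients to be Gaussian. The relevant parameter is
$$r=\frac{\log(n/d)}{d}.$$
We show that an order can depart from independent noise by $r$ nats of relative entropy per step and per coordinate. It can distribute this budget freely over frequencies and eigenspaces.

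**Contributions.**

- We determine the attainable spectra (Section 3). In the isotropic case they are the even probability measures whose density satisfies $\int\log S\ge-2r$. No sequence of permutations escapes this set, and each element is approximated by one repeated permutation.
- We compute the best and worst stationary variance of SGD, SGDM and SNAG up to a factor $1+o(1)$ (Section 4). For isotropic SGD with contraction factor $\rho$, they equal the variance with replacement multiplied by
$$\exp\Big(\mp2\operatorname{arsinh}\frac{\rho\sqrt{1-(d/n)^{2/d}}}{\sqrt{1-\rho^2}}\Big).$$
- We show that, for small stepsizes, the extremal permutations for SGD keep these variances when the functions have different Hessians (Section 5).

We treat relaxation times $O(1/r)$. In this range the optimal worst-case prefix bound gives SGD a variance $O(\gamma^2d\max_i\|y_i\|^2)$. This exceeds the variance with replacement by a factor of order at least $\log(n/d)$, so it certifies no gain from ordering. We find the gain exactly. In exchange, our results need Gaussian gradients and finitely many eigenspaces, they are asymptotic, and they do not cover longer relaxation times.

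**Further related work.** Kühn and Rosenow (2023) and De Sa et al. (2026) study particular data-independent schemes. Turner et al. (2020) balance Gaussian vectors by choosing signs. Our cost functional is the classical Gaussian entropy rate of large deviation theory (Donsker and Varadhan, 1985). Its role here resembles the Bode integral with side information of Martins et al. (2007). Our construction combines the soft local times of Popov and Teixeira (2015) with the soft covering argument of Wyner (1975) and Han and Verdú (1993). De Bernardini et al. (2018) used soft local times to compare the unordered values of a Markov chain with an independent sample, for transition densities bounded by 2. Our densities can be nearly as large as $n/d$, but we need only an approximate matching.

## 2 Preliminaries

**Setting and notation.** Let $g_1,\dots,g_n$ be independent with law $\phi=N(0,\mathrm{Id}_d)$. Let $\bar g$ be their mean and $\hat g_i=g_i-\bar g$. We take
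$$f_i(x)=\tfrac12x^\top Ax+\langle\Sigma^{1/2}g_i,x\rangle,$$
so the zero-th order model is exact, with $y_i=\Sigma^{1/2}\hat g_i$. The space $\mathbb R^d$ is an orthogonal sum of subspaces $E_1,\dots,E_J$, on which $A$ and $\Sigma$ act as positive scalars $\lambda_j$ and $\sigma_j^2$. Put $d_j=\dim E_j$ and $w_j=d_j/d$. For $v\in\mathbb R^d$, let $v^j$ be its projection onto $E_j$ divided by $\sqrt{d_j}$.

All limits are taken with
$$d\to\infty,\qquad n/d\to\infty,\qquad r\le r_{\max},\qquad w_j\ge w_{\min}>0.$$
Here $J$, $r_{\max}$ and $w_{\min}$ are fixed, and constants may depend on them. Other parameters may vary with $n$ and $d$. "With high probability" (w.h.p.) means with probability tending to one. Frequencies are $\omega\in\mathbb T=\mathbb R/\mathbb Z$, and $z=e^{2\pi\mathrm i\omega}$. Unmarked matrix norms are operator norms.

**Orders and their spectra.** An *order* is a sequence $(i_t)_{t\ge0}$ in which each epoch of $n$ steps is a permutation of the indices. It may depend on the data in any way. It is *cyclic* if all epochs use the same permutation. A *noise spectrum* of the order is a tuple $\mu=(\mu_1,\dots,\mu_J)$ of even positive measures on $\mathbb T$ such that
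$$\int z^k\,d\mu_j=\lim_{\tau}\frac1\tau\sum_{t<\tau}\langle\hat g^j_{i_t},\hat g^j_{i_{t+k}}\rangle\qquad(k\ge0)$$
along some sequence of horizons $\tau\to\infty$. By diagonal extraction and Herglotz's theorem, every sequence of horizons has a subsequence defining a spectrum. A cyclic order has exactly one.

**The algorithms as filters.** On $E_j$, the error $e_t=x_t-x^\star$ obeys $e_{t+1}=\xi_je_t-\chi_je_{t-1}-\gamma y_{i_t}$. Here $\xi_j=1+\chi_j-\gamma\lambda_j$, with $\chi_j=\alpha$ for SGDM and $\chi_j=\alpha(1-\gamma\lambda_j)$ for SNAG. Write
$$P_j(z)=1-\xi_jz+\chi_jz^2=(1-\rho_jz)(1-\rho_j'z),$$
and let $\rho_{\max}$ be the largest of the $|\rho_j|,|\rho_j'|$. If $\rho_{\max}<1$, the impulse responses are absolutely summable. Expanding the square then shows that, along the horizons defining $\mu$, the time average of $\|e_t\|^2$ converges to the *stationary variance*
$$V(\mu)=\gamma^2\sum_jd_j\sigma_j^2\int|P_j|^{-2}\,d\mu_j .$$
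This is the pathwise form of the formula of Domingo-Enrich (2022). We write $V_0$ for its value at the flat spectrum $\mu_j=d\omega$. To leading order, $V_0$ is the variance with replacement.

**Resolution.** Let $R_\ell(\mu_j)=(\int z^{a-b}d\mu_j)_{a,b<\ell}$ be the $\ell\times\ell$ autocorrelation matrix, and set
$$\|\mu\|_\ell=\max_j\|R_\ell(\mu_j)\|,\qquad \ell(T)=\lceil T/r\rceil .$$
Thus $\|\mu-\nu\|_\ell\le\varepsilon$ means that $|\int|Q|^2d(\mu_j-\nu_j)|\le\varepsilon\int|Q|^2d\omega$ for every $j$ and every polynomial filter $Q$ of length $\ell$. For a bounded density $S$ we have $\|R_\ell(S\,d\omega)\|\le\|S\|_\infty$.

**Szegő's inequality.** If the absolutely continuous part of a finite positive measure $\nu$ has density $S$, then
$$\int|Q|^2d\nu\ge\exp\int\log S\,d\omega\quad\text{for all polynomials with }Q(0)=1 \tag{1}$$
(Grenander and Szegő, 1958). In particular, the right side bounds every one-step linear prediction error variance from below.

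## 3 Spectrum computation for arbitrary orders

**The cost of a spectrum.** Let $\nu$ be a tuple of even probability measures whose absolutely continuous parts have densities $S_j$. Define
$$\mathcal I(\nu)=-\frac12\sum_jw_j\int\log S_j\,d\omega,\qquad\mathcal K_r=\{\nu:\mathcal I(\nu)\le r\}.$$
Each eigenspace contributes a nonnegative amount to $\mathcal I$. The functional is convex and vanishes at the flat spectrum. The following theorem is proved in Appendix A.

**Theorem 1.** *Fix $T_0\ge1$ and $\varepsilon>0$, and let $\ell_0=\ell(T_0)$.*

*(a) W.h.p., for every noise spectrum $\mu$ of every order, there is $\nu\in\mathcal K_r$ with $\|\mu-\nu\|_{\ell_0}\le\varepsilon$.*

*(b) Let $\nu\in\mathcal K_r$ be deterministic, possibly depending on $n$ and $d$. W.h.p., some cyclic order has a spectrum $\mu$ with $\|\mu-\nu\|_{\ell_0}\le\varepsilon$.*

Counting all $n!$ permutations would suggest a budget of $\log n$ per step. The true budget is $\log(n/d)$, which differs at leading order when $n$ is polynomial in $d$. The reason is that the spectrum is controlled by the eigenvalues of Gram matrices of windows of $\ell(T)$ gradients. These eigenvalues depend only on which gradients are in the window, and there are only $\binom n{\ell(T)}$ choices.

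**A waterbed law.** Let $J=1$. An element of $\mathcal K_r$ can place a fraction $p$ of its power in a symmetric band of measure $b\in(0,1)$ exactly when
$$b\log\frac bp+(1-b)\log\frac{1-b}{1-p}\le2r .$$
Necessity is Jensen's inequality on the band and on its complement. A piecewise constant density gives sufficiency. So the noise can be halved on a band of width of order $r$, located at any frequency, and on no band of larger order.

By comparison, the normalized autocorrelations of RR and SO at lags $0<|k|<n$ are at most $1/(n-1)$ in absolute value. At our resolution both have a flat spectrum.

## 4 Variance computation for the best and the worst order

Let $V_-$ and $V_+$ be the minimum and maximum of $V$ on $\mathcal K_r$. The results of this section are proved in Appendix B.

**Theorem 2.** *Consider SGD, SGDM or SNAG with $\rho_{\max}\le e^{-\beta r}$ for a constant $\beta>0$. Over all noise spectra of all orders,*
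$$\inf_\mu V(\mu)/V_-\to1,\qquad\sup_\mu V(\mu)/V_+\to1$$
*in probability. The same holds over cyclic orders.*

**Extremal spectra.** The two variational problems can be solved explicitly.

**Proposition 1.** *Let $W_j=\sigma_j^2|P_j|^{-2}$, with $\rho_{\max}<1$, and suppose some $W_j$ is not constant. For each sign there are $\theta$ of that sign and real numbers $a_j$ such that*
$$S_j=\frac1{a_j+\theta W_j}$$
*are positive probability densities with $\mathcal I=r$. Such a spectrum attains $V_-$ if $\theta>0$ and $V_+$ if $\theta<0$.*

The best order therefore suppresses the noise most where the algorithm amplifies it most. For a resonant momentum method this is a nonzero frequency, whereas the notch of RR is always at zero.

**Analytic expression of the variance.** Put $c=\sqrt{1-e^{-2r}}$ and
$$\Phi(\rho)=\exp\Big(2\operatorname{arsinh}\frac{\rho c}{\sqrt{1-\rho^2}}\Big).$$

**Corollary 1.** *Let $J=1$ and $A=\lambda\,\mathrm{Id}$.*

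*(i) For SGD with $0<\gamma\lambda<2$, we have $V_\pm=V_0\,\Phi(|1-\gamma\lambda|)^{\pm1}$. In particular, $V_-V_+=V_0^2$.*

*(ii) For SGDM with $\gamma\lambda=1+\alpha$, which resonates at $\omega=\pm1/4$, we have $V_\pm=V_0\,\Phi(\alpha)^{\pm1}$.*

*(iii) For SGDM and SNAG with $\alpha\in[0,1)$ fixed and $\gamma\lambda\asymp r\to0$,*
$$V_\pm=(1+o(1))\,V_0\exp\Big(\pm2\operatorname{arsinh}\sqrt{\frac{(1-\alpha)\log(n/d)}{\gamma\lambda d}}\Big).$$

For SGD with $\gamma\lambda\le1$, this locates the stepsize at which the order starts to matter. If $\gamma\lambda\gg\log(n/d)/d$, every order has variance $(1+o(1))V_0$, even one chosen by an adversary who knows the data. If $\gamma\lambda=r/K\to0$ with $K$ fixed, an order can divide or multiply the variance by $(\sqrt K+\sqrt{K+1})^2$, and by no more.

## 5 Validity under the standard stochastic gradient noise

Now let $\nabla f_i(x)=A_i(x-x^\star)+y_i$. The $A_i$ are deterministic symmetric matrices with mean $A$ and eigenvalues in $[\lambda_-,\lambda_+]$, where $\lambda_->0$. Call a possibly randomized rule for choosing a permutation *label-blind* if it sees only the $y_i$, and relabelling them relabels its output. For an $n$-periodic sequence write $\|u\|_{\rm av}^2=\frac1n\sum_{t<n}\|u_t\|^2$.

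**Proposition 2.** *Suppose $\gamma\lambda_+\le1\le\gamma\lambda_-n$. Run SGD cyclically with a permutation chosen by a label-blind rule. Let $u$ and $\tilde u$ be the periodic orbits of the error under the zero-th order model and under the true gradients. Then*
$$\mathbb E\big[\|\tilde u-u\|_{\rm av}^2\,\big|\,u\big]\le24(\lambda_+/\lambda_-)^3\,\gamma\lambda_+\,\|u\|_{\rm av}^2 .$$

The proof is in Appendix C. Minimizing or maximizing $V$ over permutations, with ties broken uniformly, is label-blind. Suppose that, in the setting of Theorem 2, $\lambda_+/\lambda_-$ is bounded and $\gamma\lambda_+\to0$. Then these two rules give true SGD the mean squared errors $(1+o(1))V_-$ and $(1+o(1))V_+$, and every label-blind rule lies asymptotically between them. We make no claim about rules that also inspect the $A_i$.

## A Proofs of Section 3

Throughout, $T\ge1$ is fixed and $\ell=\ell(T)$. Then $T\le\ell r\le T+r_{\max}$. Since $dr=\log(n/d)\to\infty$, we also have $\ell=o(d)$. Hence
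$$\binom n\ell\le\exp\Big(d\ell r+\ell\log\frac{ed}\ell\Big)=e^{d(\ell r+o(1))}. \tag{2}$$
We use the following bound (Davidson and Szarek, 2001). For an $a\times b$ standard Gaussian matrix with $a\le b$,
$$\mathbb P\big(\text{some singular value differs from }\sqrt b\text{ by more than }\sqrt a+t\big)\le2e^{-t^2/2}. \tag{3}$$
For a tuple $B$ of $\ell$ distinct indices, let $\Gamma_B^j$ be the Gram matrix of $(g_i^j)_{i\in B}$. Finally, let $\psi(x)=\frac12(x-1-\log x)$.

**Lemma 1.** *There is a constant $C_T$ with the following properties.*

*(i) Every $\nu\in\mathcal K_r$ has $\|\nu\|_\ell\le C_T$.*

*(ii) W.h.p., for any $\ell$ consecutive indices of any order, the Gram matrices of the $g_i^j$ and of the $\hat g_i^j$ have norm at most $C_T$. They differ by $o(1)$, uniformly.*

*(iii) W.h.p., every noise spectrum has $\|\mu\|_\ell\le C_T$ and $\mu_j(\mathbb T)=1+o(1)$. Moreover, $(R_\ell(\mu_j))_j$ is within $o(1)$ of the convex hull of the tuples $(\Gamma_B^j)_j$.*

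*Proof.* (i) The matrix $R_\ell(\nu_j)$ has trace $\ell$, and its determinant is a product of $\ell$ prediction error variances. By (1),
$$\operatorname{Tr}\psi(R_\ell(\nu_j))=-\tfrac12\log\det R_\ell(\nu_j)\le\ell r/w_j .$$
This bounds its eigenvalues, since $\psi\ge0$ and $\psi(x)\to\infty$ as $x\to\infty$.

(ii) Apply (3) with $t$ a large constant times $\sqrt d$, and take a union bound using (2). This bounds all $\|\Gamma_B^j\|$ by a constant. A window of an order consists of at most two runs of distinct indices, which at most doubles the bound. W.h.p. $\|\bar g^j\|^2\le2/n$. Centering then changes the matrix with rows $g_i^j$ by at most $\sqrt{2\ell/n}=o(1)$ in norm.

(iii) The mass is $\frac1n\sum_i\|\hat g_i^j\|^2$, which tends to 1 in probability. The matrix $R_\ell(\mu_j)$ is a limit of averages of the centered Gram matrices in (ii). The windows meeting two epochs form a fraction at most $\ell/n$, and all other windows are tuples $B$. ∎

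### A.1 Necessity

For $x\ge0$ and $\eta>0$, let
$$\psi_\eta(x)=\min\{\psi(x'):x'>0,\ |x'-x|\le\eta\},$$
and put $\psi_0=\psi$. The function $\psi_\eta$ is convex and vanishes exactly when $|x-1|\le\eta$. For positive semidefinite matrices, Weyl's inequality gives
$$\|M-M'\|\le\eta'\implies\operatorname{Tr}\psi_{\eta+\eta'}(M)\le\operatorname{Tr}\psi_\eta(M'). \tag{4}$$

**Lemma 2.** *Fix $\eta\in(0,1/8)$. W.h.p., every $B$ satisfies $\sum_jw_j\operatorname{Tr}\psi_{2\eta}(\Gamma_B^j)\le\ell r+1$.*

*Proof.* Fix an integer $p_0$ with $w_{\min}\psi(1+\eta)p_0>T+r_{\max}+1$, and let $p=\min(p_0,\ell)$. Call an $\ell\times p$ matrix with orthonormal columns a *frame*. We claim that w.h.p.
$$\sum_jw_j\operatorname{Tr}\psi_\eta(U_j^\top\Gamma_B^jU_j)\le\ell r+1\quad\text{for all }B\text{ and all frames }U_1,\dots,U_J. \tag{5}$$
This property does not depend on the ordering of $B$, so only $\binom n\ell$ tuples need checking.

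For fixed $B$ and fixed frames, the matrices $M_j=U_j^\top\Gamma_B^jU_j$ are independent. Each $d_jM_j$ is a $p\times p$ Wishart matrix with $d_j$ degrees of freedom. As $p$ is bounded, Stirling's formula shows that the density of $M_j$ is
$$d^{O(1)}(\det M)^{-(p+1)/2}e^{-d_j\operatorname{Tr}\psi(M)}.$$
Therefore
$$\mathbb E\,e^{(d_j-p-1)\operatorname{Tr}\psi(M_j)}=d^{O(1)}\int_{M\succ0}e^{-(p+1)(\operatorname{Tr}M-p)/2}\,dM=d^{O(1)}.$$
By Markov's inequality,
$$\mathbb P\Big(\sum_jw_j\operatorname{Tr}\psi(M_j)>\ell r+1\Big)\le e^{-d(\ell r+1-o(1))}.$$
The set of frames has an $\eta/(2C_T)$-net of size at most $(1+4C_T/\eta)^{p\ell}=e^{o(d)}$. By (2), a union bound covers all $B$ and all $J$-tuples from the net. Moving $U_j$ to a nearest net point changes $M_j$ by at most $\eta$, by Lemma 1(ii). So (4) proves (5).

Now let $U_j$ consist of eigenvectors for the $p$ eigenvalues of $\Gamma_B^j$ farthest from 1. An eigenvalue with $|x-1|>2\eta$ has $\psi_\eta(x)\ge\psi(1+\eta)$. If some $\Gamma_B^j$ had more than $p$ such eigenvalues, then $p=p_0$ and (5) would fail. Hence the frames capture every eigenvalue at which $\psi_{2\eta}$ is positive. Since $\psi_{2\eta}\le\psi_\eta$, the lemma follows. ∎

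***Proof of Theorem 1(a).*** Take $T>T_0$. The map $M\mapsto\operatorname{Tr}\psi_{2\eta}(M)$ is convex. So Lemma 1(iii), Lemma 2 and (4) show that, w.h.p., every noise spectrum satisfies
$$\sum_jw_j\operatorname{Tr}\psi_{3\eta}(R_\ell(\mu_j))\le\ell r+1 .$$
Let $F_\ell$ be the Fejér kernel and $v_\omega=\ell^{-1/2}(z^k)_{k<\ell}$. Then $(F_\ell*\mu_j)(\omega)=v_\omega^*R_\ell(\mu_j)v_\omega$ and $\int v_\omega v_\omega^*\,d\omega=\mathrm{Id}/\ell$. Jensen's inequality in an eigenbasis of $R_\ell(\mu_j)$ gives
$$\sum_jw_j\int\psi_{3\eta}(F_\ell*\mu_j)\,d\omega\le r+\frac1\ell\le r\Big(1+\frac1T\Big).$$
Let $\tilde S_j(\omega)$ be the point closest to 1 among those within $3\eta$ of $(F_\ell*\mu_j)(\omega)$. This function is even and positive, and $\psi(\tilde S_j)=\psi_{3\eta}(F_\ell*\mu_j)$. Its integral $m_j$ satisfies $|m_j-1|\le4\eta$, and
$$-\frac12\int\log\frac{\tilde S_j}{m_j}=\int\psi(\tilde S_j)-\psi(m_j)\le\int\psi(\tilde S_j).$$
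Define $\nu_j=\big((1-\frac1T)\tilde S_j/m_j+\frac1T\big)d\omega$. By convexity, $\mathcal I(\nu)\le(1-\frac1T)(1+\frac1T)r\le r$.

It remains to compare $\mu$ and $\nu$. Comparing Fourier coefficients shows that
$$R_{\ell_0}(\mu_j-F_\ell*\mu_j)=\frac{\ell_0}\ell R_{\ell_0}(\mu_j-F_{\ell_0}*\mu_j).$$
Translating a measure conjugates $R_{\ell_0}$ by a unitary matrix, so convolution with $F_{\ell_0}$ does not increase its norm. The matrix above thus has norm at most $2C_{T_0}\ell_0/\ell$. The remaining modifications give
$$\|\mu-\nu\|_{\ell_0}\le C\Big(\frac{\ell_0}\ell+\eta+\frac1T\Big),$$
where $C$ does not depend on $T$ or $\eta$. Since $\ell_0/\ell\le(T_0+r_{\max})/T$, it suffices to take $T$ large and $\eta$ small. ∎

### A.2 Sufficiency

**Lemma 3** (Popov and Teixeira, 2015, Proposition 4.1)**.** *Let $\Pi=\{(v_a,h_a)\}$ be a Poisson process on $\mathbb R^d\times\mathbb R_+$ with intensity $\phi\otimes dh$, and let $q>0$ be a probability density with respect to $\phi$. Then $\zeta=\min_ah_a/q(v_a)$ is almost surely attained at a unique index $a^*$. The pair $(v_{a^*},\zeta)$ has law $q\phi\otimes\mathrm{Exp}(1)$. The process $\{(v_a,h_a-\zeta q(v_a)):a\ne a^*\}$ has the law of $\Pi$ and is independent of this pair.*

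Given $\nu$, let $N=\lfloor n/\ell\rfloor$ and $m=N\ell$. Define $X_1,\dots,X_m\in\mathbb R^d$ by concatenating $N$ independent blocks of length $\ell$. Within a block the $d$ coordinate sequences are independent, and those in $E_j$ have law $N(0,R_\ell(\nu_j))$. Each $X_t$ has law $\phi$.

**Lemma 4.** *Suppose $\mathcal I(\nu)\le(1-\eta)r$ for a fixed $\eta\in(0,1)$. There is a coupling of $(X_t)$, $(g_i)$ and a permutation $\pi$ such that, w.h.p., $g_{\pi(t)}=X_t$ for all but $o(n)$ values of $t\le m$.*

*Proof.* Let $L=\log(n/d)$. Let $q_t$ be the conditional density of $X_t$ given the past, with respect to $\phi$. Then $\mathbb E\,q_t(v)=1$ for almost every $v$.

*Step 1: the densities are not too large.* Consider one coordinate $x$ of $X_t$ in $E_j$, with prediction error variance $s_j$ and standardized innovation $e$. It contributes $-\frac12\log s_j+\frac12(x^2-e^2)$ to $\log q_t(X_t)$. The variables $x$ and $e$ are standard Gaussians with correlation $\sqrt{s_j}$. The contribution therefore has mean $-\frac12\log s_j$ and variance $1-s_j\le-\log s_j$.

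By (1) and independence of the coordinates, $\log q_t(X_t)$ has mean at most $(1-\eta)L$ and variance at most $2L$. With $M=e^{(1-\eta/2)L}$, Chebyshev's inequality gives
$$\mathbb E\int q_t\mathbf 1_{\{q_t>M\}}\,d\phi=\mathbb P(q_t(X_t)>M)\le\frac8{\eta^2L}. \tag{6}$$

*Step 2: the coupling.* Let $g_1,\dots,g_n$ be the positions of the $n$ lowest points of $\Pi$, in order of height. They are independent with law $\phi$. Apply Lemma 3 successively with $q_1,q_2,\dots,q_m$. This selects distinct points of $\Pi$ whose positions have the law of $(X_t)$. It also produces independent exponential variables $\zeta_t$, independent of $(X_t)$. The point selected at step $t$ has original height $G_t(X_t)$, where
$$G_t=\sum_{s\le t}\zeta_sq_s .$$

*Step 3: $G_m$ is nearly constant.* Fix $v$ and a position within a block. The $N$ corresponding variables $\zeta_tq_t(v)$ are independent and identically distributed with mean 1. Split each according to whether $q_t(v)\le M$. The truncated parts have second moment at most $2M$, and (6) controls the other parts after integration over $v$. Summing over the $\ell$ positions yields
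$$\mathbb E\int|G_m-m|\,d\phi\le\delta m,\qquad\delta=\sqrt{\frac{2M}N}+\frac{16}{\eta^2L}.$$
The same bound holds for $\bar G=\sum_tq_t$ in place of $G_m$. Eventually $N\ge n/d=e^L$, so $\delta\to0$.

*Step 4: most selected points are data points.* Put $h=(1+\sqrt\delta)m$. The variables $X_1,\dots,X_{t-1}$ and $\zeta_1,\dots,\zeta_t$ determine $G_t$, and given them $X_t$ has law $q_t\phi$. The expected number of selected points above height $h$ is therefore
$$\sum_t\mathbb E\int q_t\mathbf 1_{\{G_t>h\}}\,d\phi\le\mathbb E\int\bar G\,\mathbf 1_{\{G_m>h\}}\,d\phi\le\delta m+m\,\mathbb E\,\phi(G_m>h)\le(\delta+\sqrt\delta)m .$$
The number of points of $\Pi$ below height $h$ is Poisson with mean $h$, hence at most $n+o(n)$ w.h.p. So all but $o(n)$ selected points are among the $n$ lowest. Let $\pi$ place each such point at its selection time, and fill the other positions arbitrarily. ∎

***Proof of Theorem 1(b).*** Replacing each $\nu_j$ by $(1-\eta)\nu_j+\eta\,d\omega$ moves $\nu$ by at most $\eta(C_{T_0}+1)$ in $\|\cdot\|_{\ell_0}$. We may thus assume $\mathcal I(\nu)\le(1-\eta)r$. Take $T>T_0$, let $\pi$ be given by Lemma 4, and let $\mu$ be the spectrum of its cyclic order.

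Fix $j$. For block $b$, let $Y_b$ and $Z_b$ be the $\ell\times d_j$ matrices with rows $g^j_{\pi(t)}$ and $X_t^j$. By Lemma 1, (3) and $\log N=O(d)$, w.h.p. all these matrices have norm $O(1)$. The matrix $\frac1N\sum_bZ_bZ_b^\top$ is the sample covariance of $Nd_j\gg\ell$ independent Gaussian vectors. By (3), it is w.h.p. within $o(1)$ of $R_\ell(\nu_j)$.

Let $a\in\mathbb R^{\ell_0}$ be a unit vector, and let $K$ be the $(\ell-\ell_0+1)\times\ell$ matrix whose rows are the shifts of $a$. Uniformly in $a$,
$$\frac1n\sum_b\|KZ_b\|_F^2=\frac{N(\ell-\ell_0+1)}n\,a^\top R_{\ell_0}(\nu_j)a+o(1). \tag{7}$$
The columns of $K$ have norm at most 1. If $Y_b$ and $Z_b$ differ in $D_b$ rows, it follows that
$$\|K(Y_b-Z_b)\|_F^2\le D_b\|Y_b-Z_b\|^2 .$$
Since $\sum_bD_b=o(n)$, equation (7) also holds with $Y_b$ in place of $Z_b$.

By Lemma 1(ii), $a^\top R_{\ell_0}(\mu_j)a$ is within $o(1)$ of the average of $\|\sum_ka_kg^j_{\pi(t+k)}\|^2$ over the $n$ cyclic windows. Windows contained in a block contribute $\frac1n\sum_b\|KY_b\|_F^2$. The others form a fraction at most $\ell_0/\ell+\ell/n$, and each has value at most $C_{T_0}$. Therefore
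$$\|\mu-\nu\|_{\ell_0}\le2C_{T_0}\frac{\ell_0}\ell+o(1).$$
Taking $T$ large completes the proof. ∎

## B Proofs of Section 4

***Proof of Theorem 2.*** Fix $j$ and write $1/P_j=\sum_{k\ge0}h_kz^k$. Let $\varrho=e^{\beta r/2}$. If $|\rho|\le\varrho^{-2}$, then
$$|\rho|(\varrho-1)\le1-\varrho^{-1}\le|1-\rho\varrho z|,$$
so $|1-\rho z|\le2|1-\rho\varrho z|$. Applying this to both factors of $P_j$ and using Parseval's identity gives $\sum_kh_k^2\varrho^{2k}\le16\|h\|_2^2$. Cut $h$ into consecutive pieces $h^{(0)},h^{(1)},\dots$ of length $\ell_1=\ell(1)$. Then
$$\|h^{(b)}\|_2\le4e^{-\beta b/2}\|h\|_2. \tag{8}$$

By Lemma 1, all elements of $\mathcal K_r$, and w.h.p. all noise spectra, have $\|\cdot\|_{\ell_1}\le C_1$. For such a measure, the part of $1/P_j$ coming from $h^{(b)}$ has $L^2$ norm at most $\sqrt{C_1}\|h^{(b)}\|_2$. Truncating after $M$ pieces and using (8), any two such spectra satisfy
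$$|V(\mu)-V(\nu)|\le\big(\|\mu-\nu\|_{M\ell_1}+Ce^{-\beta M/2}\big)V_0 .$$
Apply Theorem 1 with $T_0=M(1+r_{\max})$, using part (b) for a minimizer and a maximizer of $V$ on $\mathcal K_r$. Since $M$ and $\varepsilon$ are arbitrary, this proves the theorem with additive error $o(V_0)$.

It remains to show that $V_-/V_0$ is bounded below. By (8), the probability density $p=|P_j|^{-2}/\|h\|_2^2$ satisfies $p\le\|h\|_1^2/\|h\|_2^2\le C\ell_1$. For $\nu\in\mathcal K_r$ we have $-\log S_j\le1+2\psi(S_j)$ and $\int\psi(S_j)\le r/w_j$. Jensen's inequality gives
$$\int p\,d\nu_j\ge\exp\int p\log S_j\,d\omega\ge\exp\big(-1-2C\ell_1r/w_{\min}\big).$$
The right side is bounded below, because $\ell_1r\le1+r_{\max}$. ∎

***Proof of Proposition 1.*** Fix $\theta$. On $a>-\min\theta W_j$, the function $a\mapsto\int(a+\theta W_j)^{-1}d\omega$ decreases continuously from $\infty$ to 0. It diverges at the left endpoint because $W_j$ is smooth. So a unique $a_j(\theta)$ normalizes $S_j$, and it is continuous in $\theta$ by the implicit function theorem.

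The cost $\frac12\sum_jw_j\int\log(a_j+\theta W_j)$ is zero at $\theta=0$, and all its terms are nonnegative. For nonconstant $W_j$,
$$\int\log(a_j+\theta W_j)\ge\int\log(\theta W_j-\min\theta W_j)=\log|\theta|+O(1),$$
since a nonzero rational function has an integrable logarithm on the circle. Hence the cost equals $r$ at some $\theta$ of each sign.

Let $\nu\in\mathcal K_r$ have densities $S_j'$. Using $x\ge1+\log x$,
$$\sum_jw_j\int(a_j+\theta W_j)\,d\nu_j\ge\sum_jw_j\int\frac{S_j'}{S_j}\,d\omega\ge1+2(r-\mathcal I(\nu))\ge1 .$$
Equality holds for $\nu_j=S_j\,d\omega$. The left side equals $\sum_jw_ja_j+\theta V(\nu)/(\gamma^2d)$, which proves the claim. ∎

***Proof of Corollary 1.*** In (i) and (ii) we have $P=1-\rho u$ with $\rho\in[0,1)$, where $u=\pm z$ and $u=-z^2$ respectively. Put $U=u/P$, so that $|U|=|P|^{-1}$ and $1/P=1+\rho U$. For $\nu\in\mathcal K_r$, let $s^2=\int|U|^2d\nu$ and $b=\int\operatorname{Re}U\,d\nu$. Then
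$$s^2=1+2\rho b+\rho^2s^2 .$$
For real $t$, the function $1+tU$ is a uniform limit of polynomials with constant term 1. So (1) gives $1+2tb+t^2s^2\ge1-c^2$. Minimizing over $t$ shows that $|b|\le cs$. Writing $V(\nu)/V_0=(1-\rho^2)s^2=e^{2x}$, we obtain
$$|\sinh x|\le\frac{\rho c}{\sqrt{1-\rho^2}} .$$

For equality, let $s>0$ solve $s^2=1\pm2\rho cs+\rho^2s^2$, and put $a=\rho\pm c/s$. Then $(1-a^2)s^2=1-c^2$, so $|a|<1$. Consider the even density
$$S=(1-c^2)\frac{|1-\rho u|^2}{|1-au|^2}.$$
It satisfies $\int S|P|^{-2}=s^2$ and $\int\log S=-2r$. Its mass is $1-c^2+(a-\rho)^2s^2=1$. This proves (i) and (ii).

In (iii), the numbers $\rho,\rho'$ are eventually real and tend to $1,\alpha$. Since $(1-\rho)(1-\rho')=\gamma\lambda$, we have $1-\rho\sim\gamma\lambda/(1-\alpha)$. Moreover,
$$|1-\rho'z|^{-2}=(1-\rho')^{-2}+O(|1-z|^2),\qquad\rho|1-z|^2\le|1-\rho z|^2 .$$
Hence $|P|^{-2}=(1-\rho')^{-2}|1-\rho z|^{-2}+O(1)$ uniformly in $\omega$. By (i), the extreme values of $\int|1-\rho z|^{-2}d\nu$ on $\mathcal K_r$ are of order $1/r$, so the $O(1)$ term is negligible. Finally, $\rho^2c^2/(1-\rho^2)\sim(1-\alpha)r/(\gamma\lambda)$. ∎

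## C Proofs of Section 5

***Proof of Proposition 2.*** The $y_i$ are exchangeable and the rule is label-blind. So the permutation $\pi$ is uniform and independent of the ordered sequence $(y_{\pi(t)})_t$, and hence independent of $u$.

Let $D_i=A_i-A$ and $\kappa=\lambda_+/\lambda_-$. Then $\sum_iD_i=0$ and $\|D_i\|\le\lambda_+$. Let $s$ be the periodic solution of
$$s_{t+1}=(\mathrm{Id}-\gamma A)s_t-\gamma D_{\pi(t)}u_t .$$
The sequence $v=\tilde u-u-s$ satisfies $v_{t+1}=(\mathrm{Id}-\gamma A_{\pi(t)})v_t-\gamma D_{\pi(t)}s_t$. Thus
$$\|v\|_{\rm av}\le(1-\gamma\lambda_-)\|v\|_{\rm av}+\gamma\lambda_+\|s\|_{\rm av},$$
which gives $\|\tilde u-u\|_{\rm av}\le2\kappa\|s\|_{\rm av}$.

With time indices modulo $n$,
$$s_{t+1}=-\gamma\sum_{k<n}H_kD_{\pi(t-k)}u_{t-k},\qquad H_k=(\mathrm{Id}-\gamma A)^k\big(\mathrm{Id}-(\mathrm{Id}-\gamma A)^n\big)^{-1}.$$
The assumption $\gamma\lambda_-n\ge1$ gives $\sum_k\|H_k\|^2\le3/(\gamma\lambda_-)$. For vectors $a_{k,i}$ with $\sum_ia_{k,i}=0$ for each $k$, expanding the square gives
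$$\mathbb E\Big\|\sum_ka_{k,\pi(k)}\Big\|^2=\frac1{n-1}\sum_{k,i}\|a_{k,i}\|^2-\frac1{n(n-1)}\sum_i\Big\|\sum_ka_{k,i}\Big\|^2 .$$
Apply this conditionally on $u$, drop the negative term, and average over $t$:
$$\mathbb E\big[\|s\|_{\rm av}^2\,\big|\,u\big]\le\frac n{n-1}\cdot\frac{3\gamma^2\lambda_+^2}{\gamma\lambda_-}\|u\|_{\rm av}^2\le6\kappa\gamma\lambda_+\|u\|_{\rm av}^2 .$$
Multiplying by $4\kappa^2$ finishes the proof. ∎
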